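\documentclass[12pt,reqno]{amsart}
\usepackage[hmargin=0.9in,height=9.3in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\diff}{{\rm d}}

\title[Default Swap Games in Arbitrary Credit Models]{Default Swap Games in Arbitrary Credit Models: Sharp Price Bounds and Model-Free Hedges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
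A default swap game is a credit default swap that either party may cancel or adjust once, for a fee. We determine the range of its values over \emph{all} credit models that match a given continuous default curve. The maturity may be finite or infinite; the interest rate and the loss at default are deterministic. The values fill an interval. Its lower end solves a deterministic stopping problem. Its upper end is the price of the cheapest amortizing swap that a buyer who is certain of no default would not wish to leave, and it is attained in a model with a single public signal. Any price outside the closed interval gives a sure profit, whatever the market quotes later. For a class of curves that includes the flat ones, the upper end reduces to a minimization over one date. In every model, the equilibrium premium of the cancellation game with equal positive fees is at most twice the largest vanilla spread up to maturity, and the constant two is best possible.
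\end{abstract}

\maketitle

{\small
\noindent\textbf{Keywords:} optimal stopping games; credit default swaps; model-independent pricing; superhedging\\
\textbf{JEL Classification:} C73, G13, G33, D81\\
\textbf{Mathematics Subject Classification (2020):} 91A55, 60G40, 91G40, 91G20}

\section{Introduction}

The buyer of a credit default swap (CDS) would like to shed the position when the reference entity becomes safe, and the seller would like to do so when default draws near. Egami, Leung and Yamazaki \cite{ELY} introduced the \emph{default swap game}, in which both parties hold such a right and the first to use it pays a fee to the other. They solved the perpetual game when default is the first passage time of a spectrally negative L\'evy process. They named finite maturities and other credit models as the natural next questions.

For a vanilla CDS the choice of model is immaterial once the law of the default time has been read off the market. The value of the game also depends on what the players learn before default, and vanilla quotes say nothing about that. A symptom appears in \cite{ELY}: when the asset value has a Gaussian component, the seller may wish to exercise an instant before default. We therefore take up the question for all models at once. \emph{Given the default curve, what can the game be worth?}

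We answer this for every continuous default curve and every maturity, with a deterministic interest rate and loss at default. The values fill an interval, whose endpoints $\Vl$ and $\Vu$ solve two deterministic problems in the time variable (Theorem \ref{thm_range}). Both bounds are enforced by hedges that make no assumption on future prices (Theorem \ref{thm_hedge}). For the cancellation game with buyer's fee $\gamma_b>0$ and seller's fee $\gamma_s$, we obtain
\[
\text{equilibrium premium}\ \le\ \Big(1+\frac{\gamma_s}{\gamma_b}\Big)\times\text{largest vanilla spread up to maturity}
\]
in every model, with the best possible constant (Theorem \ref{thm_premium}). The model risk is large. Take a flat curve at $200$ bps, with the interest rate and fees used in \cite{ELY}. The equilibrium premium of the perpetual cancellation game can then be any number from $20$ to about $352$ bps. For finite maturities and strictly increasing curves that stay below one, both ends of the price interval are already approached by first passage models with independent, time-inhomogeneous increments (Proposition \ref{prop_passage}).

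The difficulty is that information has no monotone effect on a game. If only the buyer could exercise, the most expensive model would reveal the default time at once. In the game, this would let the seller escape every default payment. The extremal model must tell the buyer when to leave while keeping the seller in. The key observation is that the seller's dual problem only involves cancellation schedules under which the buyer has no reason to exercise. This set of schedules does not depend on the default curve. A rolling trade then converts any such schedule into a hedge that uses the cancellation right only once.

Model-independent pricing from market quotes goes back to Hobson \cite{Hobson}. For American options, the role of the filtration was brought out by Hobson and Neuberger \cite{HN}; see also \cite{ADOT}, and \cite{HNo} for an explicit bound on the put. We borrow from \cite{HN} the idea of an extremal model with one extra signal that triggers exercise. For game options \cite{Kifer}, Dolinsky \cite{Dol} proved a superhedging duality under volatility uncertainty, and Bayraktar and Yao \cite{BY} studied robust Dynkin games. Neither imposes calibration to traded derivatives. Gradual cancellation was studied under transaction costs by Roux and Zastawniak \cite{RZ}. In credit risk, Li and Shater \cite{LS} bound tranche options using only the law of the default times. Our upper bound is also related to stopping games with one informed player, where randomized stopping and optimization over beliefs are standard \cite{Grun,GG,DHP}. We are not aware of earlier sharp bounds for a game option under calibration to a market curve.

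Section \ref{sec_form} describes the contract and the class of models. Section \ref{sec_solution} states the main results and develops the hedges, the extremal models and the optimal schedule. Section \ref{sec_num} works out flat curves, and Section \ref{sec_concl} concludes. The proofs are collected in the Appendix.

\section{Game Formulation}\label{sec_form}

Fix a maturity $T\in(0,\infty]$. Let $\T:=[0,T]\cup\{\partial\}$, where $\partial>T$ is an isolated point that stands for ``never''. This is a compact set, also when $T=\infty$. We use the convention $\inf\emptyset=\partial$. The default time $\theta$, the seller's exercise time $\sigma$ and the buyer's exercise time $\tau$ take values in $\T$. All amounts are discounted to time zero.

In the \emph{cancellation game}, the buyer pays premium at rate $p>0$ and receives $\alpha$ at default. Before default, the buyer may end the contract by paying $\gamma_b\ge0$, and the seller may end it by paying $\gamma_s\in[0,\alpha]$. Let $r>0$ be the interest rate, $\xi(t):=(1-e^{-rt})/r$, and
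\begin{equation}\label{swap}
\begin{aligned}
L(t)&:=-p\xi(t)-\gamma_be^{-rt}, & M(t)&:=-p\xi(t)+(\gamma_s-\gamma_b)e^{-rt},\\
U(t)&:=-p\xi(t)+\gamma_se^{-rt}, & K(t)&:=-p\xi(t)+\alpha e^{-rt}.
\end{aligned}
\end{equation}
At $\partial$, all four functions equal $R:=-p\xi(T)$. The total cash flow to the buyer is
\begin{equation}\label{payoff}
\Gamma(\sigma,\tau):=K(\theta)1_{\{\theta\le\sigma\wedge\tau\}}+1_{\{\sigma\wedge\tau<\theta\}}\big(L(\tau)1_{\{\tau<\sigma\}}+M(\tau)1_{\{\tau=\sigma\}}+U(\sigma)1_{\{\sigma<\tau\}}\big).
\end{equation}
Unless we refer to the cancellation game, only the following properties are used.

\begin{assumption}\label{ass_contract}
The functions $L\le M\le U\le K$ are continuous on $[0,T]$ and equal $R$ at $\partial$. The function $U$ is nonincreasing, and $L(T)\le R\le U(T)$. If $T=\infty$, then $L(\infty)=K(\infty)=R$.
\end{assumption}

\begin{assumption}\label{ass_curve}
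The default curve $F:[0,T]\to[0,1]$ is continuous and nondecreasing, with $F(0)=0$.
\end{assumption}

We identify a measure on $[0,T]$ with its right-continuous distribution function, whose value at $\partial$ is its value at $T$. A \emph{model} $\M$ is a filtered probability space $(\Omega,\F,(\F_t),\p)$ satisfying the usual conditions, together with a stopping time $\theta$ such that $\p(\theta\le t)=F(t)$ on $[0,T]$. We do not require $\F_0$ to be trivial, so news may arrive immediately after the trade. The value of the game in $\M$ is
\begin{equation}\label{value}
V(\M):=\inf_\sigma\sup_\tau\E\,\Gamma(\sigma,\tau)=\sup_\tau\inf_\sigma\E\,\Gamma(\sigma,\tau),
\end{equation}
where $\sigma$ and $\tau$ range over stopping times.

\begin{remark}
The equality in \eqref{value} follows from the theorem of Lepeltier and Maingueneau \cite{LM}: a zero-sum stopping game has a value if its two payoff processes are bounded, adapted, right-continuous and ordered, and agree at the terminal date. Here these processes are $L(t)$ and $U(t)$ before $\theta$, and both equal $K(\theta)$ from $\theta$ on. The tie payoff $M$ affects neither side of \eqref{value}, because the player who responds can always let the other one stop alone.
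\end{remark}

\subsection{Reduction to the Cancellation Game}
The decomposition and symmetry in \cite[Section 2.1]{ELY} hold path by path. A step-down game from $(p_0,\alpha_0)$ to $(\hat p,\hat\alpha)$ is a vanilla CDS with terms $(\hat p,\hat\alpha)$ plus a cancellation game with terms $(p_0-\hat p,\alpha_0-\hat\alpha)$. A step-up game is that vanilla CDS minus a cancellation game with terms $(\hat p-p_0,\hat\alpha-\alpha_0)$, in which the players trade places. The price of the vanilla part is fixed by $F$, so it suffices to treat cancellation.

The restriction $\gamma_s\le\alpha$ loses nothing. If $\gamma_s\ge\alpha$, then $\Gamma(\sigma,\tau)\ge\Gamma(\partial,\tau)$. The seller then never exercises, as in the one-sided contract of \cite{LY}, and the value is the same as for $\gamma_s=\alpha$.

Assumption \ref{ass_contract} also covers a defaultable bond with a continuous coupon that is both callable and puttable, with the issuer as the ``buyer''. One needs recovery $\le$ put price $\le$ face value $\le$ call price, and a coupon rate of at least $r$ times the put price.

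\subsection{Candidate Hedges}
For $s,t\in\T$, consider the claims
\[
Y_s:=K(\theta)1_{\{\theta\le s\}}+U(s)1_{\{\theta>s\}},\qquad Z_t:=U(\theta)1_{\{\theta\le t\}}+L(t)1_{\{\theta>t\}}.
\]
In the cancellation game, each is a vanilla CDS together with a position in a zero-recovery bond of the same maturity. Their prices are the same in all models:
\[
H(s):=\int_0^sK\,\diff F+U(s)(1-F(s)),\qquad G(t):=\int_0^tU\,\diff F+L(t)(1-F(t)).
\]
Since $K\ge U$ and $U$ is nonincreasing on $\T$, we always have
\begin{equation}\label{YU}
Y_s\ge U(s).
\end{equation}

A \emph{schedule} is a probability measure $\nu$ on $\T$. We think of $\nu(\diff s)$ as the fraction of the notional that the seller cancels at date $s$. We call $\nu$ \emph{deterring}, and write $\nu\in\A$, if
\begin{equation}\label{deter}
\int_{(t,\partial]}\big(U(s)-L(t)\big)\,\nu(\diff s)\ge0,\qquad t\in[0,T].
\end{equation}
This says that even a buyer who is sure that there will be no default does at least as well by sitting out the schedule as by exercising. The set $\A$ contains $\delta_0$ and does not depend on $F$. Our candidate bounds are
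\begin{equation}\label{bounds}
\Vl:=\max_{t\in\T}G(t),\qquad \Vu:=\min_{\nu\in\A}\int H\,\diff\nu .
\end{equation}
The minimum is attained by Lemma \ref{lem_dual} below.

\section{Solution Methods for Arbitrary Credit Models}\label{sec_solution}

Assumptions \ref{ass_contract} and \ref{ass_curve} are in force throughout.

\subsection{Main Results}

\begin{theorem}[range of values]\label{thm_range}
Every model satisfies $\Vl\le V(\M)\le\Vu$, and every number in $(\Vl,\Vu)$ is the value of some model. The upper bound is attained in a model whose filtration is generated by $\theta$ and one further random time.
\end{theorem}

The second theorem involves no probability. The default time and the opponent's exercise date are arbitrary points of $\T$.

\begin{theorem}[hedges]\label{thm_hedge}\
\begin{enumerate}
\item For all $s,t\in\T$ we have $\Gamma(s,t)\ge Z_t$. Thus the buyer locks in $\Vl$ by selling $Z_t$ and exercising at $t$, where $t$ maximizes $G$.
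\item For all $\nu\in\A$ and $t\in\T$ we have $\int\Gamma(s,t)\,\nu(\diff s)\le\int Y_s\,\nu(\diff s)$. Thus a seller who may cancel in fractions has a static superhedge of cost $\Vu$.
\item For every $\varepsilon>0$, a seller who may exercise only once, and only in full, has a superhedge of cost at most $\Vu+\varepsilon$. It trades portfolios of the claims $Y_s$ on finitely many fixed dates, without transaction costs. It works whatever prices are quoted on those dates.
\end{enumerate}
\end{theorem}

A price outside $[\Vl,\Vu]$ therefore gives a sure profit, while a price in the interior is consistent with some model.

As in \cite{ELY}, call $p$ an \emph{equilibrium premium} of a model if it gives the game the value zero. The vanilla par spread of maturity $t$ is
\[
S(t):=\frac{\alpha\int_0^te^{-ru}\,\diff F(u)}{\int_0^te^{-ru}(1-F(u))\,\diff u}.
\]

\begin{theorem}[equilibrium premium]\label{thm_premium}
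Consider the cancellation game with $\gamma_b>0$. In every model, every equilibrium premium satisfies
\begin{equation}\label{premium}
\frac{\gamma_s}{\alpha}\,S(T)\ \le\ p\ \le\ \Big(1+\frac{\gamma_s}{\gamma_b}\Big)\sup_{0<t\le T}S(t).
\end{equation}
The constant on the right is best possible. More precisely, let $T=\infty$ and $F(t)=1-e^{-\lambda t}$ with $\lambda>0$, so that $S\equiv\alpha\lambda$. Fix the ratio $\gamma_s/\gamma_b$ and any $0<p<(1+\gamma_s/\gamma_b)\alpha\lambda$. For all sufficiently small fees, $p$ is an equilibrium premium of some model.
\end{theorem}

\begin{remark}
For $T<\infty$, the upper bound in \eqref{premium} remains valid with a bounded nonnegative stochastic interest rate and a bounded random loss of at least $\gamma_s$. Here $S$ denotes the par spreads of the model. Indeed, the proof is carried out path by path, and of the discount factor it uses only that it is nonincreasing.
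\end{remark}

The remaining subsections proceed in four steps.
\begin{enumerate}
\item Section \ref{sub_roll} constructs the seller's hedge.
\item Section \ref{sub_dual} dualizes the minimization in \eqref{bounds}.
\item Section \ref{sub_models} turns the dual solution into a model.
\item Section \ref{sub_schedule} identifies the optimal schedule for the cancellation game.
\end{enumerate}

\subsection{The Rolling Hedge}\label{sub_roll}
Let $\mu$ be a schedule with finitely many atoms $s_1<\dots<s_n$, of masses $\mu_1,\dots,\mu_n>0$. Define
\[
B_k:=\frac{\sum_{j>k}\mu_jY_{s_j}}{\sum_{j>k}\mu_j}\quad(0\le k<n),\qquad \pi_k:=\frac{\mu_k}{\sum_{j\ge k}\mu_j}\quad(1\le k<n).
\]
Then
\begin{equation}\label{split}
B_{k-1}=\pi_kU(s_k)+(1-\pi_k)B_k\qquad\text{on }\{\theta>s_k\}.
\end{equation}
The seller starts by buying the basket $B_0$. We say that the contract is \emph{alive} at $s_k$ if $\theta>s_k$ and nobody has exercised before $s_k$. Suppose that it is alive at $s_k$ with $k<n$, and that $B_k$ is then quoted at $b_k\in\mathbb R$.
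\begin{itemize}
\item If $b_k<U(s_k)$, the seller \emph{rolls}: she buys $\pi_k$ further units of $B_k$.
\item If $b_k\ge U(s_k)$, she sells her $1-\pi_k$ units of $B_k$ and exercises.
\end{itemize}
If the contract is alive at $s_n$, she exercises. By \eqref{split}, a low quote lets the matured part of the basket pay for the roll, and a high quote lets the whole basket pay for the exercise.

\subsection{Duality}\label{sub_dual}
For a finite measure $C$ on $[0,T]$ and $s\in\T$, let
\begin{equation}\label{J}
\begin{split}
J_C(s)&:=H(s)+\int_{[0,s]}\big(L(t)-U(s)\big)\,C(\diff t)\\
&\phantom{:}=\int_0^sK\,\diff F+\int_{[0,s]}L\,\diff C+U(s)\big(1-F(s)-C(s)\big).
\end{split}
\end{equation}
In the first line, $C$ is a Lagrange multiplier for \eqref{deter}. The second line is the expected payoff when the seller exercises at $s$ and the buyer exercises at a time with law $C$, provided that the buyer gives up no default before $s$.

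\begin{lemma}\label{lem_dual}\
\begin{enumerate}
\item The minimum in \eqref{bounds} is attained.
\item For every $\varepsilon>0$ there is an atomless $C$ of mass at most one with $J_C\ge\Vu-\varepsilon$ on $\T$.
\item There is a measure $C^*$ of mass at most one with $J_{C^*}\ge\Vu$ on $\T$.
\end{enumerate}
\end{lemma}

\subsection{Extremal Models}\label{sub_models}
Let $\upsilon$ be uniform on $(0,1)$, and put
\begin{equation}\label{model}
\theta:=\inf\{t\le T:F(t)\ge\upsilon\},\qquad \tau^*:=\inf\{t\le T:C^*(t)\ge1-\upsilon\}.
\end{equation}
Let $\M^*$ be the model whose filtration is the usual augmentation of the one generated by $(1_{\{\theta\le t\}},1_{\{\tau^*\le t\}})$. The time $\tau^*$ is a public all-clear signal. It is issued first in the scenarios with the latest default.

Say that \emph{nothing is observed before} a stopping time $\eta$ if, for every $t\le T$, each event in $\F_t$ either contains $\{\eta>t\}$ or is disjoint from it, up to null sets. This holds when the filtration is the usual augmentation of the one generated by a process that is deterministic before $\eta$. The first part of the next lemma is a standard fact about such filtrations.

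\begin{lemma}\label{lem_nonews}
Suppose that nothing is observed before $\eta$.
\begin{enumerate}
\item For every stopping time $\sigma$ there is a constant $s\in\T$ with $\sigma\wedge\eta=s\wedge\eta$ a.s.
\item Suppose also that $\eta\le\theta$, with $\eta<\theta$ a.s.\ on $\{\eta\le T\}$, and that $\eta$ has a continuous distribution function $F'$ on $[0,T]$ with $F'(0)=0$. Then $V(\M)\le\max G_{F'}$, where $G_{F'}$ is $G$ computed with $F'$ in place of $F$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_model}
In $\M^*$ we have $\E\,\Gamma(\sigma,\tau^*)\ge\Vu$ for every stopping time $\sigma$.
\end{lemma}

The lower bound is approached by models in which each default is preceded by a short warning, and nothing else is revealed. Both mechanisms can be reproduced within the structural approach. Call $\M$ a \emph{first passage model} if its filtration is generated by a stochastically continuous process $X$ with independent increments and deterministic $X_0>0$, and $\theta=\inf\{t\le T:X_t\le0\}$.

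\begin{proposition}\label{prop_passage}
Let $T<\infty$, and let $F$ be strictly increasing with $F(T)<1$. The infimum and supremum of $V(\M)$ over first passage models are $\Vl$ and $\Vu$.
\end{proposition}

Excluding sudden defaults gives a different upper bound. Call default \emph{announced} if there are stopping times $\sigma_n$ such that, almost surely, $\sigma_n<\theta$ on $\{\theta\le T\}$ and $U(\sigma_n)\to U(\theta)$. This is the case for the first passage time of any continuous process.

\begin{proposition}\label{prop_announced}
The largest value over models with announced default is $\E\max\{U(\theta),\max_\T L\}$.
\end{proposition}

This bound does not involve the default payment $\alpha$. A game that trades above it is incompatible with every continuous structural model calibrated to $F$.

\subsection{Identification of the Optimal Schedule}\label{sub_schedule}
We now specialize to the cancellation game and write
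\[
\gamma:=\gamma_b+\gamma_s,\qquad a:=\alpha-\gamma_s,\qquad c:=p+r\gamma_s.
\]
We assume $\gamma>0$. Note that $U=\gamma_s-c\xi$ and $L=-\gamma_b-(p-r\gamma_b)\xi$ on $[0,T]$. If $p\xi(T)\le\gamma_b$, then $L\le R\le U$. Every schedule is then deterring, and $\Vu=\min_\T H$. So let $p\xi(T)>\gamma_b$, and define
\[
\kappa:=\frac{p-r\gamma_b}{\gamma}>0,\qquad s_0:=\max\{s\le T:c\,\xi(s)\le\gamma\}<\infty .
\]
The date $s_0$ is the last one with $U(s_0)\ge L(0)$. Let $t_b\in(0,T]$ solve $L(t_b)=R$; after $t_b$ the buyer has no reason to exercise.

For $0\le s\le s_0$, define the schedule $\nu_s$ by
\[
\nu_s((t,\partial]):=\begin{cases}1,&t<s,\\ q(s)\,e^{-\kappa(t\wedge t_b-s\wedge t_b)},&s\le t\le T,\end{cases}
\qquad q(s):=\frac{U(s)-L(0)}{U(s)-L(s\wedge t_b)}\in[0,1].
\]
Under $\nu_s$, the seller waits until $s$ and cancels a lump. She then amortizes at rate $\kappa$ until $t_b$, and carries the rest to maturity.

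\begin{theorem}\label{thm_schedule}
Let $\gamma>0$ and $p\xi(T)>\gamma_b$. Suppose that $F$ has a bounded density $f$, and put $\psi:=af-c(1-F)$.
\begin{enumerate}
\item Suppose that $\psi$ is monotone on each of finitely many intervals that cover $(0,T)$. Then there is an optimal schedule for which $t\mapsto\nu((t,\partial])$ consists of finitely many pieces, each either constant or proportional to $e^{-\kappa t}$.
\item Suppose that $\psi$ is nondecreasing on $(0,t_1)$ and nonincreasing on $(t_1,T)$, for some $t_1\in[0,T]$. Then
\[
\Vu=\min_{0\le s\le s_0}\min\Big\{H(s),\int H\,\diff\nu_s\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (1) applies to the piecewise constant hazard rates obtained by bootstrapping. Part (2) applies to every flat curve, for every maturity.

\begin{corollary}\label{cor_increasing}
Let $T=\infty$, $\gamma>0$ and $p>r\gamma_b$. Suppose that $F$ has a nondecreasing hazard rate $\lambda(\cdot)$, and let $t_2\in[0,\infty]$ be the time at which $a\lambda(\cdot)$ first reaches $c$. Then $\Vu=H(s_0\wedge t_2)$.
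\end{corollary}

In this case one CDS, one bond position and one fixed exercise date form an optimal hedge. In general they do not.

\begin{remark}\label{rem_gap}
Let $T=\infty$, $p>r\gamma_b$ and $F(t)=\delta(1-e^{-\beta t})$, with $0<a\delta\beta<c<a\beta$. Then $\psi$ is negative and strictly decreasing. Since $H'=e^{-rt}\psi$, the function $H$ is decreasing and strictly concave in the variable $\xi$. The mean of $\xi$ under $\nu_0$ is $\xi(s_0)$, so $\Vu\le\int H\,\diff\nu_0<H(s_0)$. On the other hand, $\max\{\Gamma(s,0),\Gamma(s,\partial)\}\ge Y_{s\wedge s_0}$. Hence every static hedge with a fixed exercise date $s$ costs at least $H(s_0)$. Fractional cancellation or rebalancing is needed to reach $\Vu$.
\end{remark}

\section{Flat Curves and Numerical Examples}\label{sec_num}

Let $T=\infty$ and $F(t)=1-e^{-\lambda t}$. Direct integration gives
\[
H(s)=\gamma_s+(a\lambda-c)\frac{1-e^{-(r+\lambda)s}}{r+\lambda},\qquad
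G(t)=-\gamma_b+(\gamma\lambda-p+r\gamma_b)\frac{1-e^{-(r+\lambda)t}}{r+\lambda}.
\]
Since $G$ is monotone,
\begin{equation}\label{flat_low}
\Vl=\max\Big\{-\gamma_b,\ \frac{\gamma_s\lambda-p}{r+\lambda}\Big\}.
\end{equation}
If $a\lambda\ge c$, then $H$ is nondecreasing and $\Vu=\gamma_s$. If $a\lambda<c$ and $p>r\gamma_b$, then Corollary \ref{cor_increasing} gives
\begin{equation}\label{flat_up}
\Vu=\gamma_s-\frac{c-a\lambda}{r+\lambda}\Big[1-\Big(1-\frac{r\gamma}{c}\Big)^{1+\lambda/r}\Big].
\end{equation}
In this case we can take $C^*=C_0\delta_0$, where $C_0:=(1-a\lambda/c)e^{-\lambda s_0}$. Indeed, $J_{C^*}'(s)=e^{-rs}(\psi(s)+cC_0)$ changes sign from negative to positive at $s_0$, and $J_{C^*}(s_0)=H(s_0)$. So in the most expensive model, the market learns at the outset whether $\theta$ exceeds its $(1-C_0)$-quantile, and it learns nothing more until default.

We take $r=0.03$ and $\alpha=1$ as in \cite{ELY}, and $\lambda=0.02$. Every vanilla spread is then $200$ bps. Solving $\Vl=0$ and $\Vu=0$ for $p$ gives the range of equilibrium premiums. The last two columns refer to the highest premium, and the last three are rounded.

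\begin{center}
\begin{tabular}{c|cccc}
$\gamma_b=\gamma_s$ & lowest premium & highest premium & $s_0$ (years) & $C_0$\\ \hline
$1000$ bps & $20$ bps & $352$ bps & $5.70$ & $0.47$\\
$100$ bps & $2$ bps & $395$ bps & $0.51$ & $0.50$
\end{tabular}
\end{center}

In both rows the lowest premium $\gamma_s\lambda$ is below $r\gamma_b$, and the bound of Proposition \ref{prop_announced} vanishes there as well. Every model with announced default therefore gives exactly the lowest premium. Smaller fees widen the range, and as they vanish it tends to the interval from $0$ to $400$ bps.

\section{Conclusions}\label{sec_concl}

With deterministic interest rates and loss at default, the default curve confines the value of a default swap game to the interval with endpoints \eqref{bounds}, and to no smaller closed set. The cheapest models warn the seller just before default. The most expensive one only tells the buyer when it is safe to leave.

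We have not determined the range within the time-homogeneous L\'evy class of \cite{ELY}, where a single curve restricts the model much more. It would also be of interest to find the sharp interval under stochastic interest rates, and to measure how far it shrinks when default swaptions are quoted as well.

\appendix
\section{Proofs}

We use the following elementary fact more than once. If continuous distribution functions $F_n$ converge uniformly to $F$ on $[0,T]$ and $\varphi$ is continuous, then $\int_0^s\varphi\,\diff F_n\to\int_0^s\varphi\,\diff F$ uniformly in $s$. To see this, approximate $\varphi$ by step functions.

\begin{proof}[Proof of Theorem \ref{thm_hedge}]
(1) If $\theta\le s\wedge t$, then $\Gamma=K(\theta)\ge U(\theta)=Z_t$. If $s<t\wedge\theta$, then $\Gamma=U(s)\ge U(t\wedge\theta)\ge Z_t$. Otherwise $t\le s$ and $t<\theta$, so $\Gamma\ge L(t)=Z_t$.

(2) If $t\ge\theta$, then $\Gamma(s,t)=Y_s$ for every $s$. If $t<\theta$, then \eqref{deter} and \eqref{YU} give
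\[
\int\Gamma(s,t)\,\nu(\diff s)\le\int_{[0,t]}U\,\diff\nu+L(t)\,\nu((t,\partial])\le\int U\,\diff\nu\le\int Y_s\,\nu(\diff s).
\]

(3) Put $\delta:=\varepsilon/3$, and take $\nu\in\A$ with $\int H\,\diff\nu\le\Vu+\delta$. Choose $0=u_0<\dots<u_N=T$ so that $L$ and $H$ oscillate by at most $\delta$ on each $[u_i,u_{i+1}]$. Obtain $\mu$ from $\nu$ by moving the mass of each $[u_i,u_{i+1})$ to $u_i$. Then $\int H\,\diff\mu\le\Vu+2\delta$.

Let $t\in[u_i,u_{i+1})$. Then $\mu((t,\partial])=\nu([u_{i+1},\partial])$. We use first that $U$ is nonincreasing, and then \eqref{deter} at dates increasing to $u_{i+1}$, to get
\begin{equation}\label{almost}
\int_{(t,\partial]}U\,\diff\mu\ge\int_{[u_{i+1},\partial]}U\,\diff\nu\ge L(u_{i+1})\,\nu([u_{i+1},\partial])\ge(L(t)-\delta)\,\mu((t,\partial]).
\end{equation}
The outer inequality also holds for $t=T$, because $R\ge L(T)$.

The seller keeps $\delta$ in cash and follows the strategy of Section \ref{sub_roll} for $\mu$. This costs at most $\Vu+\varepsilon$. It produces the amount $\delta+W$, where
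\begin{equation}\label{wealth}
W:=B_0+\sum_{k=1}^{n-1}\Delta_k(B_k-b_k).
\end{equation}
Here $\Delta_k=\pi_k$ if she rolls at $s_k$, $\Delta_k=-(1-\pi_k)$ if she exercises there, and $\Delta_k=0$ if the contract is not alive. Let $W_k$ be the partial sum up to index $k$. If she has rolled at $s_1,\dots,s_k$, then $W_k\ge B_k$. This follows by induction from \eqref{split}:
\[
W_k\ge B_{k-1}+\pi_k(B_k-b_k)=B_k+\pi_k\big(U(s_k)-b_k\big)\ge B_k .
\]

Suppose that she exercises at $s_k$, so that $\Gamma\le U(s_k)$. If $k<n$, then
\[
W\ge B_{k-1}-(1-\pi_k)(B_k-b_k)=\pi_kU(s_k)+(1-\pi_k)b_k\ge U(s_k).
\]
If $k=n$, then $W\ge B_{n-1}=Y_{s_n}=U(s_n)$.

Otherwise she rolls exactly $k$ times, for some $0\le k<n$, and $\theta\le s_{k+1}$ or $\tau<s_{k+1}$. In this case $W\ge B_k$. If $\theta\le\tau$, then $\theta\le s_{k+1}$ and $B_k=K(\theta)=\Gamma$. If $\tau<\theta$, then the atoms of $\mu$ after $\tau$ are exactly $s_{k+1},\dots,s_n$. By \eqref{YU} and \eqref{almost}, we get $B_k\ge L(\tau)-\delta=\Gamma-\delta$. In all cases $\delta+W\ge\Gamma$.
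\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_dual}]
Let $A_\nu(t)$ denote the left side of \eqref{deter}. For atomless $C$, the function $J_C$ is continuous on $\T$, and Fubini's theorem gives
\[
\int J_C\,\diff\nu=\int H\,\diff\nu-\int A_\nu\,\diff C .
\]
The function $A_\nu$ is right-continuous, and $A_\nu(T)\ge0$. So if $\nu\notin\A$, then $A_\nu$ is negative on an interval. The supremum of $\int J_C\,\diff\nu$ over finite atomless $C$ is therefore $\int H\,\diff\nu$ when $\nu\in\A$, and $+\infty$ otherwise.

We apply the minimax theorem \cite{Fan} in the following form. Let a function on a product of two convex sets be affine in each variable and continuous in the first, and let the first set be compact. Then $\min\sup=\sup\min$, where the minimum is over the first variable and is attained. The set of schedules is weakly compact. This gives (1) and
\[
\Vu=\sup_{C\text{ atomless}}\ \min_{s\in\T}J_C(s).
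\]

Suppose that an atomless $C$ has mass greater than one. Let $t^*$ be the first time at which $F+C=1$, and let $C'$ be the restriction of $C$ to $[0,t^*]$. Then $C'$ has mass at most one, and $J_{C'}=J_C$ on $[0,t^*]$. For $s>t^*$, the second line of \eqref{J} gives
\[
J_{C'}(s)-J_{C'}(t^*)=\int_{t^*}^s\big(K(t)-U(s)\big)\,\diff F(t)\ge0 .
\]
Hence $\min J_{C'}\ge\min J_C$, which proves (2).

For (3), take $C_n$ as in (2) with $\varepsilon=1/n$. Pass to a subsequence that converges weakly on $[0,T]$ to some $C^*$. Then $J_{C_n}(s)\to J_{C^*}(s)$ if $s\in\{T,\partial\}$ or if $s$ is not an atom of $C^*$. So $J_{C^*}\ge\Vu$ at these points, and everywhere by right-continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_nonews}]
(1) Let $I:=\{t\le T:\p(\sigma\le t<\eta)>0\}$ and $s:=\inf I$. For $t<s$ we have $\{\sigma\wedge\eta>t\}=\{\eta>t\}$ a.s. For $t'\in I$, the hypothesis gives $\sigma\le t'$ a.s.\ on $\{\eta>t'\}$. Thus $\{\sigma\wedge\eta>t\}$ is null for all $t\ge t'$. It follows that $\{\sigma\wedge\eta>t\}=\{s\wedge\eta>t\}$ a.s.\ for all $t$ in a countable dense subset of $[0,T]$ that contains $T$.

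(2) Let the seller exercise at $\eta$. Given $\tau$, choose a constant $t$ with $\tau\wedge\eta=t\wedge\eta$. Then $\Gamma(\eta,\tau)\le U(\eta)1_{\{\eta\le t\}}+L(t)1_{\{\eta>t\}}$, and the right side has mean $G_{F'}(t)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_model}]
Nothing is observed before $\eta:=\theta\wedge\tau^*$. So $\sigma\wedge\eta=s\wedge\eta$ for some constant $s$. By \eqref{model}, for $t\le T$,
\[
\{\theta\le t\}=\{\upsilon\le F(t)\},\qquad\{\tau^*\le t\}=\{\upsilon\ge1-C^*(t)\}.
\]

Suppose first that $F(s)+C^*(s)<1$. Then the events $\{\theta\le s\wedge T\}$ and $\{\tau^*\le s\wedge T\}$ are disjoint. The payoff is $K(\theta)$ on the first, at least $L(\tau^*)$ on the second, and $U(s)$ elsewhere. Hence $\E\,\Gamma(\sigma,\tau^*)\ge J_{C^*}(s)\ge\Vu$.

Otherwise let $t^*\le s\wedge T$ be the first time at which $F+C^*\ge1$. Then
\[
F(t^*)+C^*(t^*-)\le1\le F(t^*)+C^*(t^*),
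\]
where $C^*(0-)=0$. On $\{\upsilon<F(t^*)\}$ we have $\theta\le t^*\le\tau^*$, and the payoff is $K(\theta)$. On $\{\upsilon>F(t^*)\}$ we have $\tau^*\le t^*<\theta$, and the payoff is at least $L(\tau^*)$. On the latter event, $\tau^*$ has law $C^*$ on $[0,t^*)$, and its remaining mass sits at $t^*$. Therefore
\[
\E\,\Gamma(\sigma,\tau^*)\ge\int_0^{t^*}K\,\diff F+\int_{[0,t^*]}L\,\diff C^*+L(t^*)\big(1-F(t^*)-C^*(t^*)\big).
\]
The last bracket is nonpositive and $L\le U$. So the right side is at least $J_{C^*}(t^*)\ge\Vu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_range}]
Fix a model. Theorem \ref{thm_hedge}(1) gives $V(\M)\ge\Vl$. For the upper bound, run the hedge of Theorem \ref{thm_hedge}(3) with the quotes $b_k:=\E[B_k\mid\F_{s_k}]$. Let $\sigma$ be the first $s_k$, $k<n$, with $b_k\ge U(s_k)$, or $s_n$ if there is none. This stopping time does not depend on the buyer's choice. For any stopping time $\tau$, the positions $\Delta_k$ in \eqref{wealth} are bounded and $\F_{s_k}$-measurable. Hence $\E W=\E B_0=\int H\,\diff\mu$, and $\E\,\Gamma(\sigma,\tau)\le\Vu+\varepsilon$. So $V(\M)\le\Vu$. Lemma \ref{lem_model} now gives $V(\M^*)=\Vu$.

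Next, let $\phi_n$ be increasing homeomorphisms of $[0,T]$ that converge to the identity and satisfy $\phi_n(t)<t$ on $(0,T)$. Set $\phi_n(\partial):=\partial$. Let $\M_n$ be the model whose filtration is generated by the warning time $\eta:=\phi_n(\theta)$. Then $\theta=\phi_n^{-1}(\eta)$ is a stopping time. The distribution function of $\eta$ is $F\circ\phi_n^{-1}$, which tends to $F$ uniformly. By Lemma \ref{lem_nonews}(2), $V(\M_n)\to\Vl$.

Finally, toss a public coin at time zero that selects $\M^*$ with probability $\rho$, and $\M_n$ otherwise. This gives a model. Stopping times are chosen separately on the two branches, so its value is $\rho\Vu+(1-\rho)V(\M_n)$. These numbers cover $(\Vl,\Vu)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_passage}]
Extend $F$ to a continuous, strictly increasing function on $[0,T+1]$ that stays below one. We shall construct processes $X^n$ on $[0,T+1]$ whose passage times have continuous, strictly increasing distribution functions $F_n$, with $F_n\to F$ uniformly. For large $n$, the time change $\phi_n:=F_n^{-1}\circ F$ is then defined on $[0,T]$, and it tends uniformly to the identity. The process $X^n\circ\phi_n$ gives a first passage model $\M_n$ that matches $F$ exactly.

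\emph{Lower end.} For $n\ge2$, let $X^n$ start at $T+2$ and drift down at unit speed. Let it jump down at the points of a Poisson process with mean measure $\diff F/(1-F)$, a jump at time $t$ having size $T+2-t-1/n$. The first jump time $\eta$ has distribution function $F$, and $X^n_\eta=1/n$. The passage time is the earlier of $\eta+1/n$ and the second jump time. So $F_n$ is continuous and tends uniformly to $F$. It is strictly increasing, since the first two jumps fall in any given interval with positive probability. Nothing is observed before the first jump. Lemma \ref{lem_nonews}(2) gives $V(\M_n)\le\max G_{F\circ\phi_n}\to\Vl$.

\emph{Upper end.} Fix $\varepsilon\in(0,1)$ and take $C$ as in Lemma \ref{lem_dual}(2). Put $m:=1-F-C$ and $t_1:=T\wedge\inf\{t\le T:m(t)\le\varepsilon\}$. Let $X^n$ start at $1$ and move only by independent Poisson jumps, as follows.
\begin{itemize}
\item On $[0,t_1]$, it jumps by $+n$ with mean measure $\diff C/m$, and by $-1$ with mean measure $\diff F/m$.
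\item After $t_1$, it jumps by $-n^2$ with mean measure $\diff F/(1-F)$.
\end{itemize}
Let $\widetilde F(t)$ and $\widetilde C(t)$ be the probabilities that the first jump occurs by time $t$ and is downward or upward, respectively. They do not depend on $n$. The probability of no jump by time $t\le t_1$ is $m(t)$. Hence $\widetilde F=F$ and $\widetilde C=C$ on $[0,t_1]$.

A downward first jump causes default. So $F_n$ is strictly increasing, and it is continuous because the mean measures have no atoms. With probability tending to one, there are fewer than $n$ jumps on $[0,t_1]$. On that event an upward first jump ensures survival to $t_1$, and every survivor defaults at the first jump after $t_1$. Thus $F_n\to F$ uniformly.

In $\M_n$, let the buyer exercise at the first jump. By Lemma \ref{lem_nonews}(1), the buyer's expected payoff is at least the minimum over $s$ of the second line of \eqref{J}, computed with $\widetilde F\circ\phi_n$ and $\widetilde C\circ\phi_n$ in place of $F$ and $C$. These functions of $s$ converge uniformly. The limit equals $J_C$ on $[0,t_1]$, and on all of $\T$ if $t_1=T$. If $t_1<T$, only the mass $m(t_1)=\varepsilon$ is left at $t_1$. The limit then stays within $2\varepsilon\max(|K|\vee|U|)$ of $J_C(t_1)$ after $t_1$. Let $n\to\infty$ and then $\varepsilon\to0$.
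\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_announced}]
For every $\tau$ we have $\Gamma(\sigma_n,\tau)\le\max\{U(\sigma_n),\max L\}$. Bounded convergence gives the upper bound.

For attainment, let $\theta$ be $\F_0$-measurable. Default is then announced. Let $t'$ maximize $L$. The buyer chooses $\tau=\partial$ if $U(\theta)\ge L(t')$, and $\tau=t'$ otherwise. In the second case $t'<\theta$, since $U(t')\ge L(t')>U(\theta)$. By Theorem \ref{thm_hedge}(1), the buyer receives at least $Z_\tau=\max\{U(\theta),L(t')\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_schedule}]
We compare integrated tails, in the spirit of the cut criterion of Karlin and Novikoff \cite{KN}.

\emph{Step 1: the schedules $\delta_s$ and $\nu_s$ are deterring for $s\le s_0$.} For $\delta_s$ this follows from $U(s)\ge L(0)\ge L(t)$. Next, $L'=-\kappa(U-L)$, so $(e^{-\kappa t}L)'=-\kappa e^{-\kappa t}U$. Together with $L(t_b)=R$, this shows that $U$ has mean $L(t\wedge t_b)$ under $\nu_0$ conditioned on $(t,\partial]$. Hence $\nu_0\in\A$, with equality in \eqref{deter} for $t\le t_b$. For $t\ge s$, condition \eqref{deter} for $\nu_s$ follows from the one for $\nu_0$. For $t<s$, it holds because the choice of $q(s)$ gives $\int U\,\diff\nu_s=L(0)$.

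\emph{Step 2: a change of variable.} Put $x(s):=U(0)-U(s)$ and $\bar x:=x(\partial)$. If $x(T)=\bar x$, we identify $T$ with $\partial$, which changes neither $U$ nor $H$. To a schedule $\nu$, associate the function
\[
\Pi(y):=\int(x(s)-y)^+\,\nu(\diff s),\qquad 0\le y\le\bar x .
\]
Then $-\Pi'(x(t)+)=\nu((t,\partial])$. In this way schedules correspond bijectively to the continuous convex functions that vanish at $\bar x$, have slopes in $[-1,0]$, and are affine on $[x(T),\bar x]$. Let $\Pi_0$ be the function of $\nu_0$. It is positive on $[0,\bar x)$, and $\Pi_0(0)=\gamma$. We claim that
\begin{equation}\label{ratio}
\nu\in\A\iff \Pi/\Pi_0\text{ is nonincreasing on }[0,\bar x).
\end{equation}
For $t<t_b$ and $y=x(t)$, condition \eqref{deter} reads $\Pi(y)\le-\gamma e^{-rt}\Pi'(y+)$, and $\Pi_0$ satisfies it with equality. So the condition says that the right derivative of $\Pi/\Pi_0$ at $y$ is nonpositive. For $t\ge t_b$, both conditions hold automatically. Indeed, $U\ge R\ge L(t)$ there, while $\Pi_0$ is affine on $[x(t_b),\bar x]$, $\Pi$ is convex, and both vanish at $\bar x$. This proves \eqref{ratio}. Taking $t=0$, we also see that $\Pi(0)\le\gamma$ for $\nu\in\A$.

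Since $H'=e^{-rt}\psi$ and $x'=ce^{-rt}$, we have $H(s)=\gamma_s+\int_0^{x(s)}w(y)\,\diff y$. Here $w(x(t)):=\psi(t)/c$ for $t<T$, and $w:=-(1-F(T))$ on $(x(T),\bar x)$. Therefore
\[
\int H\,\diff\nu=\gamma_s-\int_0^{\bar x}w(y)\,\Pi'(y)\,\diff y.
\]
Suppose that $w$ is monotone on $(y,z)$, and that $\Pi$ is replaced there by a function $\widetilde\Pi$ with the same values at $y$ and $z$. Integration by parts shows that the cost changes by $\int_{(y,z)}(\widetilde\Pi-\Pi)\,\diff w$. Thus \emph{the cost does not increase if $\Pi$ is lowered where $w$ is nondecreasing, or raised where $w$ is nonincreasing.}

\emph{Step 3: proof of (2).} Put $x_1:=x(t_1)$. The function $w$ is nondecreasing on $(0,x_1)$. It is nonincreasing on $(x_1,\bar x)$, because $\psi\ge-c(1-F)$.

Take $\nu\in\A$ and let $m:=\Pi(0)\le\gamma$. Let $k:=\Pi(x_1)/\Pi_0(x_1)$, or $k:=0$ if $x_1=\bar x$. By \eqref{ratio}, $k\le m/\gamma\le1$. Define
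\[
\widetilde\Pi(y):=\max\{m-y,\ k\Pi_0(y)\}.
\]
We have $\Pi(y)\ge m-y$. With \eqref{ratio}, this shows that $\widetilde\Pi\le\Pi$ on $[0,x_1]$ and $\widetilde\Pi=k\Pi_0\ge\Pi$ on $[x_1,\bar x]$. Equality holds at $0$, $x_1$ and $\bar x$. So $\widetilde\Pi$ belongs to a schedule $\tilde\nu$ that costs no more than $\nu$.

The function $k\Pi_0(y)-(m-y)$ is nondecreasing, and it first vanishes at a point $x(s)\le m\wedge x_1$. Hence $s\le s_0$, and for some $q\in[0,1]$,
\[
\tilde\nu=(1-q)\,\delta_s+q\,\nu_0\big(\cdot\mid(s,\partial]\big).
\]
Since $\int U\,\diff\tilde\nu=U(0)-m\ge L(0)$, we have $q\le q(s)$. So $\tilde\nu$ is a convex combination of $\delta_s$ and $\nu_s$, and one of these two costs no more than $\nu$. Both are deterring by Step 1, which proves (2).

\emph{Step 4: proof of (1).} Start from an optimal $\Pi$. We treat in turn the finitely many intervals $[y,z]\subset[0,x(T)]$ on whose interiors $w$ is monotone. On each, we replace $\Pi$ by a function with finitely many pieces, each affine or a multiple of $\Pi_0$. Differentiating then gives the stated form. We use that $\ell^+/\Pi_0$ is quasiconcave for every affine $\ell$, because $\{\ell\ge k\Pi_0\}$ is an interval for each $k>0$.

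Suppose that $w$ is nonincreasing, and let $k:=\Pi(y)/\Pi_0(y)$. Let $\widetilde\Pi$ be the greatest convex function on $[y,z]$ that lies below $k\Pi_0$ and is at most $\Pi(z)$ at $z$. By \eqref{ratio}, $\widetilde\Pi\ge\Pi$, with equality at both ends. The replacement therefore preserves convexity and the bounds on the slope. For some $v$, the function $\widetilde\Pi$ equals $k\Pi_0$ on $[y,v]$ and is affine on $[v,z]$. On the latter interval, $\widetilde\Pi/\Pi_0$ is quasiconcave and largest at $v$, so it is nonincreasing.

Suppose that $w$ is nondecreasing. Let $\ell_1$ and $\ell_2$ be the tangents to $\Pi$ at $y+$ and $z-$, and put
\[
\Pi_j(u):=\Pi_0(u)\sup_{u\le v<z}\frac{\ell_j^+(v)}{\Pi_0(v)}\quad(j=1,2),\qquad\widetilde\Pi:=\Pi_1\vee\Pi_2 .
\]
By quasiconcavity, $\Pi_j$ is a multiple of $\Pi_0$ up to some point, and it equals $\ell_j^+$ afterwards. If that point is interior, $\ell_j^+$ touches the multiple from below there. So $\Pi_j$ is convex. A line meets a convex function in at most two points or in an interval, so $\widetilde\Pi$ has finitely many pieces. The ratio $\widetilde\Pi/\Pi_0$ is nonincreasing by construction. By \eqref{ratio}, $\ell_1\vee\ell_2\le\widetilde\Pi\le\Pi$. Hence the values and slopes at both ends are unchanged.

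In both cases the new schedule is deterring, and it is still optimal by Step 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_increasing}]
The function $\psi=-(1-F)(c-a\lambda)$ is negative and nondecreasing before $t_2$, and it is nonnegative afterwards. So $H(s)\ge H(s\wedge t_2)$, and the right side is a convex nonincreasing function of $x(s)=c\xi(s)$. Under any $\nu\in\A$, the mean of $x$ is at most $\gamma=x(s_0)$. Jensen's inequality gives $\int H\,\diff\nu\ge H(s_0\wedge t_2)$. Equality holds for $\delta_{s_0\wedge t_2}\in\A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_premium}]
If $V(\M)=0$, then
\[
0\ge G(\partial)=\Big(\frac{\gamma_s}{\alpha}S(T)-p\Big)\int_0^Te^{-ru}(1-F(u))\,\diff u .
\]
This is the lower bound.

For the upper bound, let $k:=p/\gamma$, so that $p-k\gamma_s=k\gamma_b$. Let $\nu$ be the schedule with $\nu((t,\partial])=e^{-kt}$ on $[0,T]$. The left side of \eqref{deter} equals
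\[
\gamma_be^{-kt}e^{-rt}+(k\gamma_s-p)\int_t^Te^{-ku}e^{-ru}\,\diff u
=\gamma_b\Big(e^{-kt}e^{-rt}-\int_t^Tke^{-ku}e^{-ru}\,\diff u\Big)\ge0 .
\]
So $\nu\in\A$. By Theorem \ref{thm_hedge}(2), every stopping time $\tau$ satisfies
\[
\inf_{s\in\T}\E\,\Gamma(s,\tau)\le\E\int Y_s\,\nu(\diff s)
=\alpha\int_0^Te^{-ku}e^{-ru}\,\diff F(u)-k\gamma_b\int_0^Te^{-ku}e^{-ru}(1-F(u))\,\diff u .
\]
On $[0,T]$, the function $e^{-ku}$ is a mixture of the indicators $1_{\{u\le t\}}$ with $0<t\le T$. Hence
\[
V(\M)\le\Big(\sup_{0<t\le T}S(t)-k\gamma_b\Big)\int_0^Te^{-(k+r)u}(1-F(u))\,\diff u .
\]
If $V(\M)=0$, this gives $p\gamma_b/\gamma\le\sup S$, as required.

For sharpness, let the fees tend to zero with their ratio fixed. By \eqref{flat_low}, $\Vl<0$ for small fees. Whenever $a\lambda\ge c$, we have $\Vu=\gamma_s\ge0$. Whenever $a\lambda<c$, formula \eqref{flat_up} gives
\[
\frac{\Vu}{\gamma}=\frac{\gamma_s}{\gamma}-\frac{p-\alpha\lambda}{p}+o(1)=\frac{\alpha\lambda}{p}-\frac{\gamma_b}{\gamma}+o(1),
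\]
which is eventually positive. So $\Vl<0\le\Vu$ for small fees. By Theorem \ref{thm_range}, some model has value zero.
\end{proof}

\end{document}
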